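\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{exa}{Example}

\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}

\title{A Short Proof of Asymptotic Normality for the Magnitude\\ of a Radial Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In connection with mixture modeling in high dimensions, Arias-Castro and Pu proved that the magnitude of a radial random vector with a fixed, sufficiently regular shape function is asymptotically normal as the dimension grows. We give a half-page proof. Outside a set of vanishing probability, the rescaled density of the magnitude is bounded by $\min(1, 9/z^2)$ and tends to $e^{-z^2/2}$, so dominated convergence applies. The proof uses fewer assumptions than the original and gives convergence in total variation. The same method yields their Gamma limit for compactly supported shape functions. We also show that their concentration theorem for non-compact support fails as stated, and we replace its hypothesis with a necessary and sufficient one.
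\end{abstract}

\section{Introduction} \label{sec:intro}

A density in many variables is hard to estimate unless it has some structure. Rotational invariance is an appealing structure, since it leaves only a function of one variable to be learned. \citet{acp} came to this model through mixtures of elliptical distributions. They observed that even this one function is hard to recover in high dimensions, because the norms of the observations cluster around a single value and fluctuate in a nearly universal way.

We use their framework and notation. A shape function is a measurable $\psi : \bbR_+ \to \bbR_+$ such that
\begin{equation} \label{psi}
0 < 1/c_d := \int_0^\infty u^d \psi(u) \dd u < \infty \quad \text{for every integer } d \ge 1.
\end{equation}
If $X_d$ has density proportional to $\psi(\|x\|)$ on $\bbR^{d+1}$, then its magnitude $U_d = \|X_d\|$ has density
\[
f_d(u) = c_d u^d \psi(u), \quad u > 0.
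\]
The right endpoint of the support is $u_* = \sup\{u : \P(U_1 > u) > 0\} \in (0,\infty]$. Limits are as $d \to \infty$ unless we say otherwise.

The main result of \citet{acp} is their Theorem~4, a Gaussian limit for $U_d$ when $u_* = \infty$. They reach it in four stages. They bound the left and right tails, sharpen both bounds to a shrinking window, find the asymptotics of $c_d$ by tuning that window, and finally compute the limiting distribution function. We replace these stages with one bound on the rescaled density. The bound covers both tails at once, and it comes from evaluating a monotone function at two points. The sharpened concentration and the asymptotics of $c_d$ then follow from the theorem and its proof.

The argument is a form of Laplace's method. Besides \citet{acp}, the closest works are those of \citet{sherlock} on the concentration of $U_d$ and of \citet{bkr93,bkr99} on limit laws for exponential families. We compare with them in Section~\ref{sec:discussion}, once the proofs are available.

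Section~\ref{sec:compact} treats compact support and Section~\ref{sec:non-compact} treats non-compact support. Our theorems carry the same numbers as their counterparts in \citet{acp}. The main proof is in Section~\ref{sec:weak}. Apart from the standing assumption that opens Section~\ref{sec:non-compact}, it needs only the one-line computations \eqref{core} and \eqref{score}.

\section{The case of compact support} \label{sec:compact}

Throughout this section, $u_* < \infty$.

\subsection{Convergence in probability}

\begin{thm} \label{thm:prob-compact}
The magnitude $U_d$ converges to $u_*$ in probability.
\end{thm}

\begin{proof}
We have $U_d \le u_*$ almost surely, and for $0 < v < w < u_*$,
\begin{equation} \label{core}
\P(U_d \le v)
\le \frac{\int_0^v u^d \psi(u) \dd u}{\int_w^\infty u^d \psi(u) \dd u}
\le \Big(\frac vw\Big)^{d-1} \frac{\int_0^v u \psi(u) \dd u}{\int_w^\infty u \psi(u) \dd u}
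\to 0.
\end{equation}
Since $v < u_*$ is arbitrary, the claim follows.
\end{proof}

The bound \eqref{core} is equally valid when $u_* = \infty$.

\subsection{Convergence in distribution}

\begin{thm} \label{thm:weak-compact}
Suppose that $\psi(u) \sim a (u_* - u)^b$ as $u \nearrow u_*$, where $a > 0$ and $b > -1$. Then the law of $d(u_* - U_d)$ converges in total variation to the Gamma law with shape $b+1$ and rate $1/u_*$.
\end{thm}

\begin{proof}
Rescale so that $u_* = 1$, and choose $v \in (0,1)$ with $\psi(u) \le 2a(1-u)^b$ on $(v,1)$. Given $U_d > v$, the density of $d(1-U_d)$ is proportional to
\[
(1 - t/d)^d \, d^b \, \psi(1 - t/d), \quad 0 < t < d(1-v).
\]
Extended by zero, this function tends to $a t^b e^{-t}$ for each $t > 0$ and is at most $2a t^b e^{-t}$. It therefore converges in $L^1$, and after normalization it converges in $L^1$ to the Gamma density. The conditioning changes the law by at most $\P(U_d \le v)$ in total variation, and this tends to zero by \eqref{core}.
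\end{proof}

\section{The case of non-compact support} \label{sec:non-compact}

From now on $u_* = \infty$. Our standing assumption is the first one made by \citet{acp}: on some half-line $[u_\ddag, \infty)$, with $u_\ddag > 0$, the function $\Lambda = -\log \psi$ is differentiable and
\[
L(u) = u \Lambda'(u) \quad \text{is nondecreasing.}
\]
Nothing beyond \eqref{psi} is required of $\psi$ on $[0, u_\ddag)$.

The function $L$ is continuous, because it is monotone and a derivative has no jumps. It is unbounded, because otherwise $\psi$ would have a power-law lower bound at infinity, contrary to \eqref{psi}. So for large $d$ we may choose $u_d > u_\ddag$ with $L(u_d) = d$, and then $u_d \to \infty$. By the definition of $L$,
\begin{equation} \label{score}
(\log f_d)'(u) = \frac{d - L(u)}{u}, \quad u > u_\ddag.
\end{equation}

\subsection{Convergence in probability} \label{sec:prob}

This subsection is not used in the proof of the Gaussian limit.

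Theorem~3 of \citet{acp} asserts that $U_d/u_d \to 1$ in probability when $L$ is increasing, $M(u) = L(u)/\log u$ tends to infinity, and
\begin{equation} \label{M}
\limsup_{u \to \infty} \frac{M((1-\eps)u)}{M(u)} \le 1 \le \liminf_{u \to \infty} \frac{M((1+\eps)u)}{M(u)} \quad \text{for all } \eps \in (0,1).
\end{equation}
Example~\ref{exa:counter} shows that these conditions do not suffice. Their proof really relies on the divergence of
\[
\Delta_d(\lambda) = |L(\lambda u_d) - d|,
\]
and this does not follow from \eqref{M}. (In their displays (30) and (42), a term with nonnegative lower limit is multiplied by $d$, and the product can be very negative.) The divergence turns out to be the exact condition.

\begin{thm} \label{thm:prob}
Under the standing assumption, $U_d/u_d \to 1$ in probability if and only if $\Delta_d(\lambda) \to \infty$ for every positive $\lambda \ne 1$.
\end{thm}

The condition holds whenever $L(\lambda u) - L(u) \to \infty$ as $u \to \infty$ for each $\lambda > 1$. This is so if $M$ is eventually nondecreasing and tends to infinity, since the difference is then eventually at least $M(u) \log \lambda$.

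\begin{exa} \label{exa:counter}
Let $L$ be the piecewise linear function on $[4,\infty)$ that interpolates the values
\[
L(4^n) = n^2, \qquad L(2 \cdot 4^n) = n^2 + 1, \qquad n \ge 1.
\]
Put $\psi = 1$ on $[0,4]$ and $\psi(u) = \exp(-\int_4^u L(v) \dd v/v)$ for $u > 4$, and take $u_\ddag = 5$. Then $L$ is strictly increasing and $M(u) \sim (\log u)/(\log 4)^2$ as $u \to \infty$. Hence \eqref{psi} holds, $M$ tends to infinity, and both ratios in \eqref{M} tend to~1. But $\Delta_d(2) = 1$ for $d = n^2$, so $U_d/u_d$ does not tend to 1 in probability.
\end{exa}

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
Fix a positive $\lambda \ne 1$, take $d$ large, and set $q_d = \exp(-\Delta_d(\lambda) |\log \lambda|)$.

\smallskip\noindent {\em Sufficiency.}
Let $J = (\lambda^2 u_d, \infty)$ if $\lambda > 1$, and $J = (u_\ddag, \lambda^2 u_d)$ if $\lambda < 1$. Take $u \in J$. Between $u/\lambda$ and $u$, the function $L - d$ has the sign of $\log \lambda$ and is at least $\Delta_d(\lambda)$ in absolute value. By \eqref{score}, $f_d(u) \le q_d f_d(u/\lambda)$. Integrating over $J$ gives $\P(U_d \in J) \le \lambda q_d \to 0$. Also $\P(U_d \le u_\ddag) \to 0$ by \eqref{core}. As $\lambda$ is arbitrary, $U_d/u_d \to 1$ in probability.

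\smallskip\noindent {\em Necessity.}
Between $u_d$ and $\lambda u_d$ we have $|L - d| \le \Delta_d(\lambda)$, so $f_d \ge q_d f_d(u_d)$ there by \eqref{score}. Integrating gives $|\lambda - 1| u_d q_d f_d(u_d) \le 1$. By \eqref{score} again, $u_d$ maximizes $f_d$ on $(u_\ddag, \infty)$. Thus, for fixed $\eps \in (0,1)$ and large $d$,
\[
\P(|U_d/u_d - 1| \le \eps) \le 2 \eps u_d f_d(u_d) \le \frac{2\eps}{|\lambda - 1| q_d}.
\]
If $\Delta_d(\lambda)$ is bounded along a subsequence, then for small enough $\eps$ the right-hand side stays below $1/2$ along that subsequence.
\end{proof}

\subsection{Convergence in distribution} \label{sec:weak}

We add one assumption: for some sequence $\nu_d \to \infty$,
\begin{equation} \label{local}
h_d(z) := \frac{L\big(u_d (1 + z/\sqrt{\nu_d})\big) - d}{\sqrt{\nu_d}} \to z \quad \text{for every } z \in \bbR.
\end{equation}

\begin{thm} \label{thm:weak}
Under the standing assumption and \eqref{local}, the law of $Z_d = \sqrt{\nu_d}\,(U_d/u_d - 1)$ converges to the standard normal law in total variation, and in particular weakly.
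\end{thm}

This contains Theorem~4 of \citet{acp}. On top of the standing assumption and the conditions on $M$, they require that $L$ be differentiable, that $\nu_d := u_d L'(u_d) \to \infty$, and that for some $\omega_d \to \infty$,
\begin{equation} \label{taylor}
\big| L(u_d) - L((1-\eps) u_d) - \eps \nu_d \big| \le |\eps| \nu_d/\omega_d \quad \text{for } \eps^2 \le \omega_d/\nu_d.
\end{equation}
With $\eps = -z/\sqrt{\nu_d}$, this says that $|h_d(z) - z| \le |z|/\omega_d$ for $z^2 \le \omega_d$, which implies \eqref{local}.

\begin{exa} \label{exa:power}
For $\psi(u) = \exp(-u^\beta)$ with $\beta > 0$, we have $L(u) = \beta u^\beta$ and $u_d = (d/\beta)^{1/\beta}$. The choice $\nu_d = \beta d$ gives $h_d(z) = \sqrt{d/\beta}\,[(1 + z/\sqrt{\beta d})^\beta - 1] \to z$.
\end{exa}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Let $I_d = \{z : u_d(1 + z/\sqrt{\nu_d}) > u_\ddag\}$, a half-line whose left endpoint tends to $-\infty$. Given $U_d > u_\ddag$, the density of $Z_d$ is proportional to the function $g_d$ that vanishes off $I_d$ and equals
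\begin{equation} \label{g}
g_d(z) := \frac{f_d\big(u_d (1 + z/\sqrt{\nu_d})\big)}{f_d(u_d)}
= \exp\bigg( - \int_0^z \frac{h_d(t)}{1 + t/\sqrt{\nu_d}} \dd t \bigg), \quad z \in I_d.
\end{equation}
The second equality comes from \eqref{score}. On $I_d$ the function $h_d$ is nondecreasing with $h_d(0) = 0$, so $g_d \le 1$.

\smallskip\noindent {\em Limit.}
Fix $z$. The integrand in \eqref{g} tends to $t$ by \eqref{local}. For large $d$ it is bounded in absolute value by $2|h_d(z)| \le 2|z| + 1$. Hence $g_d(z) \to e^{-z^2/2}$.

\smallskip\noindent {\em Envelope.}
Take $d$ so large that $\nu_d \ge 4$, $-3 \in I_d$, $h_d(-3) \le -2$ and $h_d(3) \ge 2$. For $t \in I_d$ with $|t| \ge 3$, we then have $|h_d(t)| \ge 2$ by monotonicity, and $0 < 1 + t/\sqrt{\nu_d} \le |t|$. Since the integrand in \eqref{g} is nonnegative for $t > 0$ and nonpositive for $t < 0$,
\begin{equation} \label{envelope}
g_d(z) \le \exp\bigg( - \int_3^{|z|} \frac{2}{t} \dd t \bigg) = \frac{9}{z^2}, \quad |z| \ge 3.
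\end{equation}

Thus $g_d(z) \le \min(1, 9/z^2)$, and dominated convergence gives $g_d \to e^{-z^2/2}$ in $L^1(\bbR)$. The conditional density $g_d/\int g_d$ therefore converges in $L^1$ to the standard normal density. The conditioning changes the law of $Z_d$ by at most $\P(U_d \le u_\ddag)$ in total variation, and this tends to zero by \eqref{core}.
\end{proof}

The two propositions on which the original proof rests are now immediate. Proposition~1 of \citet{acp} says that $\P(|U_d/u_d - 1| \le \eps_d) \to 1$ whenever $\eps_d \sqrt{\nu_d} \to \infty$, which is the tightness of $Z_d$. Their Proposition~2 says that $1/c_d \sim \sqrt{2\pi/\nu_d}\; u_d^{d+1} \psi(u_d)$, which follows from
\[
\frac{\sqrt{\nu_d}\; \P(U_d > u_\ddag)}{c_d u_d^{d+1} \psi(u_d)} = \int g_d(z) \dd z \to \sqrt{2\pi}.
\]

\section{Discussion} \label{sec:discussion}

To our knowledge, the only earlier proof of the Gaussian limit under \eqref{taylor} is that of \citet{acp}. The function $L$, the centering, the scaling and the identity \eqref{g} are all theirs; the identity appears in the proof of their Proposition~2. They approximate the exponent uniformly on a window $|u/u_d - 1| \le \eps_d$. The window has to be wide enough to carry the mass, which takes two tail estimates and a lower bound on the central mass. It also has to be narrow enough that the errors $\eps_d^2 \nu_d/\omega_d$ and $\eps_d^3 \nu_d$ vanish. Our contribution is the envelope \eqref{envelope}. With it, a pointwise limit suffices, and the window, the tail probability estimates, the error terms and the separate study of $c_d$ are no longer needed.

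Other related results are phrased on the logarithmic scale. Let $\eta(y) = \Lambda(e^y)$, so that $\eta'(y) = L(e^y)$. \citet{sherlock} prove concentration when $\eta'' \to \infty$. By the mean value theorem, this implies the condition of Theorem~\ref{thm:prob}. The sufficiency half of that theorem should be credited to them and to \citet{acp}, whose tail estimates essentially establish it.

The density of $\log U_d$ is proportional to $e^{(d+1)y - \eta(y)}$, so these laws belong to an exponential family. \citet{bkr99} show that the non-degenerate limits of such families are of Gaussian or Gamma type. \citet{bkr93} prove asymptotic normality when the exponent $\eta$ is $C^2$, with $\eta' \to \infty$, $\eta'' > 0$ and $1/\sqrt{\eta''}$ self-neglecting, and they allow a nearly constant factor in the density. \citet[Section~6]{ahlt} give a more elementary account for Weibull-like tails. Condition \eqref{taylor} puts no such pointwise restriction on $\eta''$ between the points $\log u_d$. To use that theory here, one would first have to construct a smoother substitute for $\eta$, and the limit theorem itself would still be quoted rather than proved. \citet[Theorem~4.11]{chen} give a general $L^1$ version of Laplace's method for $C^2$ profiles on a bounded interval. They assume tightness of the tails, or derive it from a global curvature bound.

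The idea that a monotone slope turns local information into a tail bound is standard for log-concave densities, and so is its use with dominated convergence. We claim no novelty for either. Applied to $\log U_d$, it would give an exponential envelope. One would then have to move the hypothesis to the logarithmic scale, account for the Jacobian that turns $d$ into $d+1$, and move the limit back. On the original scale there may be no exponential envelope, as Example~\ref{exa:power} shows when $\beta < 1$. Asking only for the decay $1/z^2$ lets us stay on that scale and omit all three steps.

\bigskip
{\em What does total variation add for statistical modeling?}
\citet{acp} argue from their limit theorems that different shape functions can be hard to tell apart. Convergence in total variation makes this a statement about all tests. Let $\psi$ and $\tilde\psi$ satisfy the assumptions of Theorem~\ref{thm:weak}, with $\nu_d \sim \tilde\nu_d$. The laws of $U_d/u_d$ and $\tilde U_d/\tilde u_d$ are then both within $o(1)$ of $\mathcal{N}(1, 1/\nu_d)$ in total variation. The direction of a radial vector is uniform and independent of its magnitude, so the total variation distance $\delta_d$ between the laws of $X_d/u_d$ and $\tilde X_d/\tilde u_d$ tends to zero as well. For any test between these two rescaled models based on $n$ independent observations, the two error probabilities sum to at least $1 - n\delta_d$. The Gaussian shape has $\nu_d = 2d$. Hence, with a bounded sample size, a model with $\nu_d \sim 2d$ is asymptotically indistinguishable from a suitably scaled Gaussian.

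\end{document}
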